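\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\IB}{IB}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\sc Sharp Limit Theory for L-Estimators of Population Quantiles Under Ranked Set Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ranked set sampling (RSS) uses inexpensive rankings within sets of size $k$ to choose $n=mk$ units for measurement. Jafari Jozani, Zamanzade and Modarres recently built $k$ Stigler-type and $k$ Harrell--Davis estimators of the $p$th quantile from such a sample. They proved root-$n$ consistency for fixed $k$ and finite variance, and left open the limit laws of these components and of their combination. We obtain these laws and determine exactly when they hold. For fixed $k$, each estimator is first-order equivalent to the pooled empirical quantile if and only if $\Pr(|Y|>y)=o(\log\log y/\log y)$; otherwise it is not even bounded in probability. We then let $k$ vary arbitrarily with $m$. For $p\ne1/2$ and $D_p=(1-2p)\log\{(1-p)/p\}$, the combined Harrell--Davis estimator is consistent if and only if $e^{kD_p}=o(m\sqrt k)$, and root-$n$ consistent if and only if $e^{kD_p}=O(\sqrt m)$. A third exact condition governs asymptotic normality. Combining the same components at level $1-p$ instead of $p$ gives asymptotic normality for every sequence of set sizes. All results allow imperfect ranking.
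\end{abstract}
\noindent{\bf Keywords:} Bahadur representation; growing set size; Harrell--Davis estimator; heavy tails; L-statistics; ranked set sampling.

\section{Introduction}

Regulatory limits, clinical reference ranges and risk measures are usually expressed through quantiles. When units are much cheaper to rank than to measure, the ranked set sampling (RSS) design of \citet{mcintyre} estimates such quantities more precisely than simple random sampling (SRS). For a fixed set size, \citet{chen} established a Bahadur representation and asymptotic normality for the empirical RSS quantile.

Precision can also be gained by averaging neighbouring order statistics, as in the L-estimators of \citet{stigler} and \citet{hd}. Under SRS, \citet{ysd} proved that the Harrell--Davis median is asymptotically equivalent to the sample median. \citet{falk} proved asymptotic normality of kernel quantile estimators, and \citet{sm} showed that several L-estimators behave asymptotically as Gaussian kernel estimators.

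\citet{jzm} brought the two ideas together. For each of the $k$ rank strata they define a Stigler-type (LF) and a Harrell--Davis (HD) component estimator, and their final estimator is the interpolated $p$th quantile of the $k$ components. Their Theorem~1 states that each component has error $O_p(n^{-1/2})$. It assumes fixed $k$, a finite second moment, and a positive, continuously differentiable density near the quantile. They also extend it to imperfect ranking. They leave two problems open: first-order equivalence of the components with the empirical quantile, and the asymptotic theory of the final estimator.

We solve both problems, and go on to find the exact limits of validity of the theorem. For fixed $k$, the second moment is replaced by a tail condition that is necessary and sufficient, and is weaker than a logarithmic moment. We are not aware of this characterization even for $k=1$, which is the classical Harrell--Davis estimator. The idea that rapidly decaying Beta weights can absorb very heavy tails comes from work on the bootstrap variance of a sample quantile \citep{ghosh,babu}.

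For the HD estimators we also remove the assumption that $k$ is fixed. This matters because the benefit of RSS increases with $k$, whereas the Beta parameters of the outer components can be exponentially small in $k$. These components then drift away from the target, and the usual kernel approximation no longer describes them. We obtain necessary and sufficient conditions on $(m,k)$ for consistency, for the root-$n$ rate and for asymptotic normality. Unless $p=1/2$, the final estimator loses all three properties at set sizes of order $\log m$. A reflected combination rule keeps them for all set sizes.

Section~\ref{sec2} describes the design and gives an expansion of the pooled quantile process. Section~\ref{sec3} defines the estimators and treats first fixed and then arbitrary set sizes. Section~\ref{sec4} shows the drift in a small design, and Section~\ref{sec5} discusses the scope of the results.

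\section{Ranked Set Sampling}\label{sec2}

Let $Y$ have CDF $F$ and quantile function $Q$. Fix $p\in(0,1)$ and put $\zeta_p=Q(p)$. A set of $k$ independent units is put in order by an arbitrary, possibly random, mechanism, and $F_{[s]}$ is the CDF of the unit in position $s$. Since ranking only permutes the set,
\begin{equation}\label{mix}
\frac1k\sum_{s=1}^kF_{[s]}=F .
\end{equation}
The sample consists of $n=mk$ independent observations $Y_{[s]j}\sim F_{[s]}$, for $s\le k$ and $j\le m$. Its order statistics are $Y^*_{(1)}\le\dots\le Y^*_{(n)}$, its empirical CDF is $\widehat F_n$, and $Q_n(u)=Y^*_{(\lceil nu\rceil)}$.

All limits are taken as $m\to\infty$ with $F$ and $p$ fixed. The set size and the ranking mechanism may depend on $m$. The letters $c,C$ denote positive constants that do not depend on $m$ and may change between occurrences. For $u\in(0,1)$ we write $u_*=\min(u,1-u)$. We use the following conditions.
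\begin{itemize}
\item[(B1)] $F$ has a derivative $f>0$ at the point $\zeta_p$.
\item[(B2)] $F(y)=p+f\,(y-\zeta_p)+O\{(y-\zeta_p)^2\}$ as $y\to\zeta_p$, with $f>0$.
\item[(B3)] $\Pr(|Y|>y)=o(\log\log y/\log y)$ as $y\to\infty$.
\item[(B4)] $\E|Y|^\gamma<\infty$ for some $\gamma>0$.
\end{itemize}
Condition (B2) implies (B1), and (B4) implies (B3). The assumptions of \citet{jzm} imply all four. The remainder
\[
\varrho(u)=Q(u)-\zeta_p-(u-p)/f
\]
is $o(|u-p|)$ as $u\to p$ under (B1), and $O\{(u-p)^2\}$ under (B2). Define
\[
\xi_n=\widehat F_n(\zeta_p)-p,\qquad L_n=\zeta_p-\frac{\xi_n}{f},\qquad
\sigma_n^2=\frac1k\sum_{s=1}^kF_{[s]}(\zeta_p)\{1-F_{[s]}(\zeta_p)\}.
\]

Given the data, draw the $U_{sj}$ independently and uniformly from $[F(Y_{[s]j}-),F(Y_{[s]j})]$. They are independent, and by \eqref{mix} the average of their laws is uniform on $(0,1)$. Almost surely they have no ties and $Y_{[s]j}=Q(U_{sj})$. Let $U_{(i)}$ be their order statistics and $U_n(u)=U_{(\lceil nu\rceil)}$. The following version of the representation of \citet{bahadur} places no restriction on $k$.

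\begin{lemma}\label{lem:emp}
Assume (B1). Then $ck^{-1/2}\le\sigma_n^2\le1/4$ and $\sqrt n\,\xi_n/\sigma_n\law N(0,1)$. Moreover, there are variables $Z_n=O_p(1)$ such that, for all $u\in(0,1]$,
\begin{equation}\label{bah}
|U_n(u)-u|\le Z_nn^{-1/2},\qquad
|U_n(u)-u+\xi_n|\le Z_n\bigl(n^{-3/4}+n^{-1/4}|u-p|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
In two independent ranked sets, let $I_s$ and $I_s'$ indicate that the unit in position $s$ is at most $\zeta_p$. The sums $\sum I_s$ and $\sum I'_s$ are independent $\Bin(k,p)$ variables, so
\[
2k\sigma_n^2=\sum_s\E|I_s-I_s'|\ge\E\Bigl|\sum_sI_s-\sum_sI'_s\Bigr|\ge c\sqrt k .
\]
Thus $n\xi_n$ is a sum of independent, centred, bounded variables with variance $n\sigma_n^2\to\infty$, and Lindeberg's theorem applies.

Let $\mathbb G_n$ be the empirical CDF of the $U_{sj}$ and $\Delta_n(t)=\mathbb G_n(t)-t-\xi_n$. By symmetrization, $\E\sup_{p\le t\le p+\delta}|\Delta_n(t)|$ is at most $2/n$ times the expected maximal modulus of a simple random walk with one step for each observation in $(p,p+\delta]$. The expected number of steps is at most $n\delta$. Doob's inequality, used on both sides of $p$, gives
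\[
\E\sup_{|t-p|\le\delta}|\Delta_n(t)|\le8\sqrt{\delta/n}.
\]
Taking $\delta=1$ and noting that $\Delta_n(0)=-\xi_n$ shows that $\sup_t|\mathbb G_n(t)-t|=O_p(n^{-1/2})$. This yields the first bound in \eqref{bah}. Taking $\delta=2^jn^{-1/2}$, $j\ge0$, gives
\[
\E\sup_t\frac{|\Delta_n(t)|}{n^{-3/4}+n^{-1/4}|t-p|}\le16\sum_{j\ge0}2^{-j/2}.
\]
The second bound follows from this, the first bound, and the identity
$U_n(u)-u+\xi_n=-\Delta_n(U_n(u))+\lceil nu\rceil/n-u$.
\end{proof}

In particular, $Q_n(p)-L_n$ is $o_p(n^{-1/2})$ under (B1) and $O_p(n^{-3/4})$ under (B2). Under perfect ranking the differences $I_s-I'_s$ all have the same sign, so $\sigma_n^2\asymp k^{-1/2}$.

\section{RSS-Based L-Estimators of Population Quantiles}\label{sec3}

\subsection{Component and combined estimators}

Let $\IB_{a,b}$ and $\mathcal J_{a,b}$ be the Beta$(a,b)$ CDF and density. Put $\nu=m+1$ and
\[
g_r(u)=\IB_{r,k-r+1}(u)=\Pr\{\Bin(k,u)\ge r\},\qquad p_r=g_r(p).
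\]
Let $a_r=\nu p_r$ and $b_r=\nu(1-p_r)$, and let $j_r$ be $\lfloor a_r\rfloor$ truncated to $\{1,\dots,m\}$. The components of \citet{jzm} are $\widehat\zeta^*_{z,r}=\sum_{i=1}^nw_iY^*_{(i)}$, $r=1,\dots,k$, where
\[
w_i=\begin{cases}
n^{-1}\mathcal J_{j_r,\nu-j_r}\bigl(g_r(i/n)\bigr)\,g_r'(i/n),&z=LF,\\[3pt]
\IB_{a_r,b_r}\bigl(g_r(i/n)\bigr)-\IB_{a_r,b_r}\bigl(g_r((i-1)/n)\bigr),&z=HD.
\end{cases}
\]
For $\theta\in(0,1)$ write $1+(k-1)\theta=\ell+w$, with $\ell$ an integer and $0\le w<1$. Let $A_\theta(x_1,\dots,x_k)=(1-w)x_{(\ell)}+wx_{(\ell+1)}$, omitting the last term when $w=0$. Set
\[
\widehat\zeta_{z,RSS}=A_p(\widehat\zeta^*_{z,1},\dots,\widehat\zeta^*_{z,k}),\qquad
\widehat\zeta_{z,REF}=A_{1-p}(\widehat\zeta^*_{z,1},\dots,\widehat\zeta^*_{z,k}).
\]
The first is their combined estimator. The second is the reflected estimator proposed here.

\subsection{Asymptotic properties for a fixed set size}

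We begin with three facts about the weights. Write $\bar\imath=\min(i,n+1-i)$.

\begin{lemma}\label{lem:w}
Fix $k$ and $r$. For both families of weights and all large $n$:
\begin{itemize}
\item[(a)] $\sum_iw_i=1+O(n^{-1})$, and $\sum_iw_i(i/n-p)^l=O(n^{-1})$ for $l=1,2$;
\item[(b)] for each $\eta>0$ there is $c>0$ such that $w_i\le(\bar\imath/n)^{cn}$ whenever $|i/n-p|>\eta$;
\item[(c)] $\min(w_2,w_{n-1})\ge n^{-Cn}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V\sim\mathrm{Beta}(a_r-\theta,b_r+\theta)$, where $\theta=0$ for HD and $\theta=a_r-j_r$ for LF. For large $m$, $\theta\in[0,1)$. Let $\psi$ be the density of $T=g_r^{-1}(V)$. The HD weights are the integrals of $\psi$ over the cells $((i-1)/n,i/n]$, and the LF weights are $\psi(i/n)/n$. Since $g_r^{-1}$ is bounded, and smooth near $p_r$, we have $T-p=(V-p_r)/g_r'(p)+O\{(V-p_r)^2\}$. Hence $\E(T-p)^l=O(n^{-1})$ for $l=1,2$. This proves (a) for HD, because rounding moves $T$ by at most $1/n$.

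By Stirling's formula,
\[
\psi=c_m\,g_r^{-1-\theta}(1-g_r)^{\theta-1}g_r'\,e^{-\nu\Lambda},\qquad
\Lambda=p_r\log\frac{p_r}{g_r}+(1-p_r)\log\frac{1-p_r}{1-g_r},
\]
with $c_m\asymp\sqrt m$. Here $\Lambda(p)=\Lambda'(p)=0$, and $\Lambda(u)\asymp\log(1/u_*)$ outside any neighbourhood of $p$. As $g_r$ is a polynomial with positive derivative on $(0,1)$, it follows that $\psi(u)\ge u_*^{Cn}$ on $(0,1)$ and
\[
\psi(u)+|\psi'(u)|+|\psi''(u)|\le
\begin{cases}u_*^{cn},&|u-p|\ge\eta/2,\\ C\{m+m^2(u-p)^2\}\psi(u),&|u-p|<\eta/2,\end{cases}
\]
for any small $\eta>0$. These bounds give (b) and (c), and also $\int(\psi+|\psi'|+|\psi''|)=O(n)$. For $l=0,1,2$, the function $\chi(u)=(u-p)^l\psi(u)$ vanishes at $0$ and $1$. The trapezoidal rule therefore gives $|n^{-1}\sum_i\chi(i/n)-\int\chi|\le n^{-2}\int|\chi''|=O(n^{-1})$, which is (a) for LF.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $k$ be fixed and assume (B1). Let $\widehat\zeta$ be any one of $\widehat\zeta^*_{z,r}$, $\widehat\zeta_{z,RSS}$ and $\widehat\zeta_{z,REF}$, with $z\in\{LF,HD\}$. The following are equivalent:
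\begin{itemize}
\item[(i)] the tail condition (B3) holds;
\item[(ii)] $\widehat\zeta=L_n+o_p(n^{-1/2})$;
\item[(iii)] $\widehat\zeta=O_p(1)$.
\end{itemize}
When they hold,
\begin{equation}\label{clt}
\frac{\sqrt n\,f}{\sigma_n}\,(\widehat\zeta-\zeta_p)\law N(0,1)
\end{equation}
and $\widehat\zeta-Q_n(p)=o_p(n^{-1/2})$. If (B2) also holds, both remainders are $O_p(n^{-3/4})$.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} A combined estimator lies between the smallest and largest components, so it suffices to treat a component. By \eqref{bah} and Lemma~\ref{lem:w}(a),
\[
\sum_iw_iY^*_{(i)}=L_n+O_p(n^{-3/4})+\sum_iw_i\varrho(U_{(i)}).
\]
Given $\varepsilon>0$, choose $\eta$ such that $|\varrho(u)|\le\varepsilon|u-p|$ for $|u-p|\le2\eta$. With probability tending to one, the terms with $|i/n-p|\le\eta$ contribute at most
\[
\varepsilon\sum_iw_i\bigl(|i/n-p|+Z_nn^{-1/2}\bigr)\le C\varepsilon(1+Z_n)n^{-1/2}
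\]
in absolute value, where $C$ does not depend on $\varepsilon$. Under (B2) they contribute at most $C\sum_iw_i(U_{(i)}-p)^2=O_p(n^{-1})$.

For the other terms, take $c$ from Lemma~\ref{lem:w}(b) and put $y_j=(n/j)^{cn/2}$ for $1\le j\le(n+1)/2$. By (B3), uniformly in $j$,
\[
n\Pr(|Y|>y_j)\le o(1)\,\frac{\log n}{\log(n/j)}\le\varepsilon_nj,\qquad\text{where }\varepsilon_n\to0 .
\]
By independence and \eqref{mix}, the probability that at least $j$ observations exceed $y_j$ in absolute value is at most $(\varepsilon_nj)^j/j!\le(e\varepsilon_n)^j$. The sum of these bounds tends to zero. Hence, with probability tending to one, $|Y^*_{(i)}|\le y_{\bar\imath}$ for every $i$, and then
\[
\sum_{|i/n-p|>\eta}w_i|\varrho(U_{(i)})|\le\sum_i(\bar\imath/n)^{cn}(y_{\bar\imath}+C)\le Cn(3/4)^{cn/2}.
\]
This proves (ii) and its refinement under (B2). Lemma~\ref{lem:emp} shows that (ii) implies (iii), \eqref{clt} and the comparison with $Q_n(p)$.

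\emph{(iii) implies (i).} The two tails could cancel in $\widehat\zeta$, so we use a monotone coupling. Fix $\delta\in(0,1/2)$, and let $\mathcal E$ be the event that all $U_{sj}\le1-2\delta/n$. Then $\Pr(\mathcal E)\ge1-2\delta$. Some stratum $s$ has $\pi=\Pr(U_{s1}>1-\delta/n)\ge\delta/n$. Choose two of its $m$ observations at random, and replace them by independent draws from the law of $U_{s1}$ given $U_{s1}>1-\delta/n$. This turns the array $\mathbf U$ into an array $\mathbf U'$, with estimate $\widehat\zeta'$.

On $\mathcal E$, the chosen entries are the only entries of $\mathbf U'$ above $1-\delta/n$. Different pairs thus correspond to disjoint sets of arrays, and summing over pairs gives, for every Borel set $\mathcal A$,
\[
\Pr(\mathcal E,\ \mathbf U'\in\mathcal A)\le\binom m2^{-1}\pi^{-2}\Pr(\mathbf U\in\mathcal A)\le C_\delta\Pr(\mathbf U\in\mathcal A).
\]
By (iii) there is therefore an $M$ such that $\mathcal E\cap\{|\widehat\zeta|\le M,\ |\widehat\zeta'|\le M\}$ has positive probability for all large $n$.

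On $\mathcal E$ the replacement lowers no order statistic, and it raises $Y^*_{(n-1)}$ by at least $Q(1-\delta/n)-Q(1-2\delta/n)$. By Lemma~\ref{lem:w}(c), every component rises by at least $n^{-Cn}$ times this amount, and hence so does $A_\theta$. Consequently
\[
Q(1-\delta/n)-Q(1-2\delta/n)\le2Mn^{Cn},
\]
where $C$ does not depend on $\delta$. Telescoping along $n=k2^l$ gives $Q(1-\delta/n)\le n^{2Cn}$, and so $\Pr(Y>n^{2Cn})\le\delta/n$, for all large such $n$. For $n^{2Cn}\le y\le(2n)^{4Cn}$ we have $\log y/\log\log y\le C'n$. Thus
\[
\limsup_{y\to\infty}\ \Pr(Y>y)\frac{\log y}{\log\log y}\le C'\delta .
\]
Now let $\delta\downarrow0$. The same argument with $w_2$ handles the lower tail.
\end{proof}

\subsection{The drift of the Harrell--Davis components}

We now let $k$ vary, and work on the logit scale. Define $u(x)$ by $\logit u(x)=\logit p+x$, and put
\[
G_r(x)=g_r(u(x)),\qquad S_r=G_r^{-1}(V_r),\qquad V_r\sim\mathrm{Beta}(a_r,b_r),
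\]
with $V_r$ independent of the data. By the definition of the weights,
\begin{equation}\label{rep}
\widehat\zeta^*_{HD,r}-L_n=\E\{h_n(S_r)\mid\text{data}\},\qquad h_n(x)=Q_n(u(x))-L_n .
\end{equation}
Differentiation gives
\begin{equation}\label{dens}
G_r'(x)=d_r\,e^{\alpha_rx-\phi(x)},\qquad\phi(x)=(k+1)\{\log(1-p+pe^x)-px\},
\end{equation}
where
\[
\alpha_r=r-(k+1)p,\qquad d_r=kp(1-p)\Pr\{\Bin(k-1,p)=r-1\}.
\]
The function $\phi$ is convex, and $0\le\phi(x)\le(k+1)x^2/8$. The drift of component $r$ will be governed by
\begin{equation}\label{beta}
\beta_r=\frac1{(m+1)\,d_r}.
\end{equation}
We omit the index $r$ from $G,S,V,a,b,d,\alpha,\beta$ in the rest of this subsection.

\begin{lemma}\label{lem:S}
Let $\tau^2=\beta^2+\beta p_r(1-p_r)/d$. For all $m$, $k$ and $r$,
\[
|\E S|\le\beta,\qquad\E e^{|S|/(2\tau)}\le2e,\qquad\tau^2\le\beta^2+C\beta k^{-1/2},
\]
where $C$ depends only on $p$.
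\end{lemma}

\begin{proof}
The density \eqref{dens} is log-concave, and hence so are $G$ and $1-G$ \citep{bb}. Bounding their logarithms by the tangents at $0$ gives
\begin{equation}\label{sand}
\frac{p_r}d\log\frac v{p_r}\le G^{-1}(v)\le-\frac{1-p_r}d\log\frac{1-v}{1-p_r}\le-\frac{\log(1-v)}d .
\end{equation}
Let $M(t)=\log\E(V/p_r)^{-t}$, and let $\Psi$ be the digamma function. The standard bounds $0<\log x-\Psi(x)<1/x$ and $1/x<\Psi'(x)<1/x+1/x^2$ give $M'(0)\le1/a$ and, for $0\le t\le a/2$,
\[
M''(t)=\Psi'(a-t)-\Psi'(\nu-t)\le4\Bigl(\frac b{a\nu}+\frac1{a^2}\Bigr)=\frac{4\tau^2}{(a\beta)^2}.
\]
Since $p_r/d=a\beta$, \eqref{sand} gives $-S\le-a\beta\log(V/p_r)$. Therefore $-\E S\le\beta$, and
$\log\E e^{-S/(2\tau)}\le M(a\beta/(2\tau))\le\frac12+\frac12$. The same argument for $1-V$ bounds $\E S$ and $\E e^{S/(2\tau)}$.

Finally, $I=g_r'\circ g_r^{-1}$ is nonnegative and concave, because $g_r'$ is log-concave. Thus $I(v)\ge v(1-v)\sup g_r'$. The Beta$(r,k-r+1)$ variance is at most $1/(4k)$, so Chebyshev's inequality gives $\sup g'_r\ge c\sqrt k$. Hence $d=p(1-p)I(p_r)\ge c\sqrt k\,p_r(1-p_r)$.
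\end{proof}

The data enter only through the following bound on $h_n$. Put $\kappa=p(1-p)/f$, and let $\mathcal H_n(K)$ be the class of bounded nondecreasing functions $h$ with
\[
|h(x)-\kappa x|\le K\bigl(n^{-3/4}+n^{-1/4}|x|+x^2e^{|x|/\gamma}\bigr),\qquad x\in\mathbb R .
\]

\begin{lemma}\label{lem:env}
Assume (B2) and (B4). For every $\varepsilon>0$ there is a $K$ such that $\Pr\{h_n\in\mathcal H_n(K)\}\ge1-\varepsilon$ for all large $m$.
\end{lemma}

\begin{proof}
With $u=u(x)$,
\[
h_n(x)=(u-p)/f+\{U_n(u)-u+\xi_n\}/f+\varrho(U_n(u)).
\]
For $|x|\le1$ we have $u-p=p(1-p)x+O(x^2)$. The second term is controlled by \eqref{bah}. With probability tending to one, the third is at most $C(x^2+Z_n^2/n)$ in absolute value for all such $x$.

For $|x|>1$, note that at least $nu_*$ observations have absolute value at least $|Q_n(u)|$. Hence $u_*|Q_n(u)|^\gamma\le n^{-1}\sum|Y_{[s]j}|^\gamma$, and the right side has mean $\E|Y|^\gamma$. Since $u(x)_*\ge ce^{-|x|}$ and $L_n=O_p(1)$, we get $\sup_xe^{-|x|/\gamma}|h_n(x)|=O_p(1)$.
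\end{proof}

Put $t_n=n^{-1/2}k^{-1/4}$. Then $t_n\le C\sigma_n/\sqrt n$ by Lemma~\ref{lem:emp}, and $n^{-3/4}=m^{-1/4}t_n=o(t_n)$. The next result is the main step. It shows that components with high rank index can drift only downwards, however small their Beta parameters are.

\begin{proposition}\label{prop}
Fix $K$. Let $m\to\infty$ and $k\to\infty$, and let $r$ and $h\in\mathcal H_n(K)$ be deterministic and depend on $m$ in any way.
\begin{itemize}
\item[(a)] If $\beta\to0$, then $\E h(S)=\kappa\E S+o(t_n+\beta)$. In particular, $|\E h(S)|\le2\kappa\beta+o(t_n)$.
\item[(b)] If $\alpha\ge-3$, then $\limsup\E h(S)/t_n\le0$.
\item[(c)] If $\liminf r/k>p$ and $\liminf\beta/t_n>0$, then $\limsup\E h(S)/\min(\beta,1)<0$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\beta\to0$, then $\tau\to0$, and the exponential bound of Lemma~\ref{lem:S} gives
\begin{equation}\label{lin}
|\E h(S)-\kappa\E S|\le C(n^{-3/4}+n^{-1/4}\tau+\tau^2).
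\end{equation}
Here $\tau^2=o(\beta)$ and $n^{-1/4}\tau\le n^{-1/4}\beta+Ck^{-1/8}(t_n\beta)^{1/2}$. This proves (a).

For (b) and (c) we may pass to a subsequence, so it is enough to consider three cases. In the first we prove (b). In the other two we prove that, for some $c>0$,
\begin{equation}\label{goal}
\E h(S)\le-c\min(\beta,\alpha/k)+o(t_n).
\end{equation}
This implies (b). It also implies (c), whose hypothesis gives $\alpha\asymp k$ and excludes the first case.

\medskip\noindent\emph{Case 1: $-3\le\alpha\le C\sqrt k$.}
Put $\omega^2=(k+1)p(1-p)$, $\mu=\alpha/\omega$ and $\widetilde G(z)=G(z/\omega)$. Then $\mu$ is bounded, and $\widetilde G'(z)$ is proportional to $e^{\mu z-\phi(z/\omega)}$. Taylor's formula gives $\phi(z/\omega)=z^2/2+O(|z|^3k^{-1/2})$, and convexity then gives $\phi(z/\omega)\ge k^{1/6}|z|/3$ for $|z|\ge k^{1/6}$. So $e^{\mu z-\phi(z/\omega)}-e^{\mu z-z^2/2}$ is $O(k^{-1/2})$ in both $L^1$ and $L^\infty$. With $\Phi$ the standard normal CDF, we obtain, uniformly in $z$,
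\begin{equation}\label{gauss}
\widetilde G(z)=\Phi(z-\mu)+O(k^{-1/2}),\qquad\widetilde G'(z)=\Phi'(z-\mu)+O(k^{-1/2}).
\end{equation}
Hence $p_r$ stays in a compact subset of $(0,1)$, $p_r\le\frac12+Ck^{-1/2}$, $d\asymp\sqrt k$ and $\tau^2=O(n^{-1})$. By \eqref{lin}, it remains to show that $\E S\le o(t_n)$.

Let $e_k(v)=\omega G^{-1}(v)-\mu-\Phi^{-1}(v)$. Since $(\Phi^{-1})'(v)\le C/v_*$, \eqref{gauss} gives $|e_k(v)|\le Ck^{-1/2}/v_*$ when $v_*\ge C_1k^{-1/2}$ and $C_1$ is large. For the remaining $v$, \eqref{sand} gives $|e_k(v)|\le C/v_*\le Ck^{-1/2}v_*^{-2}$. On compact subsets of $(0,1)$, \eqref{gauss} also gives $e_k'=O(k^{-1/2})$. Together these bounds yield
\[
|e_k(v)-e_k(p_r)|\le Ck^{-1/2}|v-p_r|\,v_*^{-2},\qquad0<v<1 .
\]
Now $\E(V-p_r)^2\le1/m$, $\E V_*^{-4}=O(1)$ and $G^{-1}(p_r)=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{J}
\omega\,\E S=J(p_r)+O(n^{-1/2}),\qquad J(\pi)=\E\Phi^{-1}(W_\pi)-\Phi^{-1}(\pi),
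\end{equation}
where $W_\pi\sim\mathrm{Beta}(\nu\pi,\nu(1-\pi))$.

We claim that $J(\pi)\le0$ for $\pi\le1/2$. The density $\chi$ of $Z=\Phi^{-1}(W_\pi)$ satisfies $\chi(-z)\ge\chi(z)$ for $z>0$. Let $Z'$ have density $\chi(-z)-\chi(z)$ on $(0,\infty)$, with its remaining mass at $0$. Then $\E Z'=-\E Z$ and, because $\Phi-\frac12$ is odd, $\E\Phi(Z')=1-\pi$. Concavity of $\Phi$ on $[0,\infty)$ gives $1-\pi\le\Phi(-\E Z)$, which is the claim.

Next, let $R_\pi$ be $\Phi^{-1}$ minus its tangent line at $\pi$. Differentiating the Beta density in $\pi$, and using $\E W_\pi=\pi$, gives
\[
J'(\pi)=\nu\,\mathrm{Cov}\{R_\pi(W_\pi),\logit W_\pi\}.
\]
For $\pi$ in a compact set, $|R_\pi(v)|\le C(v-\pi)^2/v_*$, so $\E R_\pi(W_\pi)^2=O(m^{-2})$. The variance of $\logit W_\pi$ is $\Psi'(\nu\pi)+\Psi'(\nu-\nu\pi)=O(m^{-1})$. Thus $J'(\pi)=O(m^{-1/2})$. Since $p_r\le\frac12+Ck^{-1/2}$, this and the claim give $J(p_r)\le Cn^{-1/2}$. By \eqref{J}, $\E S\le C(nk)^{-1/2}=o(t_n)$.

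\medskip
In the remaining cases $\alpha/\sqrt k\to\infty$, so $p_r\to0$ by Chebyshev's inequality. Integrating \eqref{dens} over $x<0$ and using $1-(k+1)x^2/8\le e^{-\phi(x)}\le1$ gives
\begin{equation}\label{mills}
a\alpha\beta=\frac{\alpha p_r}d\le1,\qquad a\alpha\beta\to1 .
\end{equation}

\noindent\emph{Case 2: $\alpha/\sqrt k\to\infty$ and $\liminf a>0$.}
Here $\beta\to0$, so by (a) it suffices to prove $\E S\le-c\beta$. Define
\[
R(x)=\frac{G(x)-p_r}d-x=\int_0^x\bigl(e^{\alpha t-\phi(t)}-1\bigr)\,dt .
\]
Since $\E V=p_r$, we have $-\E S=\E R(S)$. The density $G'$ increases up to its mode $x_0>0$, so $R\ge0$ on $(-\infty,x_0]$. Moreover $u(x_0)=r/(k+1)$ is the mean of the distribution $g_r$. Jensen's inequality for the concave function $\log g_r$ therefore gives the familiar bound $\log G(x_0)\ge\int_0^1\log v\,dv=-1$. By \eqref{sand},
\[
\E\{R(S);S>x_0\}\ge-\E(S;S>x_0)\ge-\nu\beta\,\E\{-\log(1-V);V>1/e\}.
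\]
For large $m$, $V$ is stochastically smaller than a Beta$(\nu/4,3\nu/4)$ variable. As $1/4<1/e$, the last expectation is exponentially small in $m$, and the right side is $-o(\beta)$.

The variable $\sqrt a\,(V/p_r-1)$ has mean zero and variance tending to one. Its kurtosis is at most $3+6\nu/(ab)$, which is bounded. H\"older's inequality bounds the mean of its negative part away from zero. By the Paley--Zygmund inequality, there is thus a fixed $\varepsilon>0$ such that the variable is at most $-\varepsilon$ with probability at least $\varepsilon$. On this event, $R(S)\ge0$ and \eqref{mills} give
\[
S\le(V-p_r)/d\le-c/(\alpha\sqrt a).
\]
For $x<0$ we have $R(x)\ge\int_x^0(1-e^{\alpha t})\,dt\ge c\min(\alpha x^2,|x|)$. So on the same event $R(S)\ge c/(\alpha a)\ge c\beta$. Hence $\E R(S)\ge c\beta$ for large $m$, as required.

\medskip\noindent\emph{Case 3: $\alpha/\sqrt k\to\infty$ and $a\to0$.}
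Choose $\varepsilon\in(0,1)$ with $K\varepsilon e^{\varepsilon/\gamma}\le\kappa/2$, and put $y=\varepsilon\min(\beta,\alpha/k)\le\varepsilon$. By \eqref{mills}, $\alpha y\to\infty$ and $\alpha y\le1/a$. For large $m$,
\[
h(-y)-h(0)\le-\kappa y/3+2Kn^{-3/4}.
\]
With $S_+=\max(S,0)$, monotonicity of $h$ gives
\[
\E h(S)\le\{h(-y)-h(0)\}\Pr(S\le-y)+\E h(S_+).
\]
Thus \eqref{goal} follows once we show that $\Pr(S\le-y)\ge c$ and $\E h(S_+)\le o(y+t_n)$.

Integrate \eqref{dens} over $[-2y,-y]$. For large $m$ we have $yd\ge p_r$ and $(k+1)y^2/2\le\alpha y$, so
\[
G(-y)\ge p_re^{-3\alpha y}\ge p_re^{-3/a}.
\]
For $a\le1<b$, the beta function satisfies $aB(a,b)\le\Gamma(a+1)(b-1)^{-a}\le(b-1)^{-a}$. Consequently
\begin{equation}\label{small}
\IB_{a,b}(v)\ge\{(b-1)v\}^a(1-v)^b .
\end{equation}
At $v=p_re^{-3/a}$ the right side tends to $e^{-3}$, because $\nu p_r=a\to0$. This proves $\Pr(S\le-y)\ge c$.

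For $x\ge0$ we have $h(x)\le Kn^{-3/4}+Cx+Ce^{2x/\gamma}\mathbf 1(x>1)$. By \eqref{sand} and \eqref{mills},
\[
\E S_+\le\frac1d\,\E\frac V{1-V}=\frac a{(b-1)d}\le\frac2\alpha=o(y).
\]
Since $a\le1$ and $b\ge m$, $V$ is stochastically smaller than a Beta$(1,m)$ variable. Using $g_r(u)\ge u^k$, we get
\[
\Pr(S>x)\le\{1-G(x)\}^m\le(Cke^{-x})^m ,
\]
and so $\E e^{4S/\gamma}\le Ck^{4/\gamma}$ for large $m$.

We also have $\Pr(S>1)\le e^{-ck}$. To see this, fix $u_1\in(p,u(1))$. If $r\le u_1k$, then $\Pr(S>1)\le1-g_r(u(1))\le e^{-ck}$ by Hoeffding's inequality. If $r>u_1k$, Markov's inequality and a termwise comparison of binomial tails give
\[
\Pr(S>1)\le\frac{g_r(p)}{g_r(u_1)}\le\Bigl\{\Bigl(\frac p{u_1}\Bigr)^{u_1}\Bigl(\frac{1-p}{1-u_1}\Bigr)^{1-u_1}\Bigr\}^k=e^{-ck}.
\]
By the Cauchy--Schwarz inequality, $\E(e^{2S/\gamma};S>1)=o(1/k)$. This is $o(y)$ because $ky\ge\alpha y\to\infty$, and the proof is complete.
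\end{proof}

\begin{remark}\label{rem:unif}
Since $r$ and $h$ are arbitrary sequences, the bounds hold uniformly over $h\in\mathcal H_n(K)$ and over any range of $r$ on which the hypotheses hold uniformly. By \eqref{rep} and Lemma~\ref{lem:env}, they apply simultaneously to the corresponding components. Also, the substitution $(p,r,h(x))\mapsto(1-p,\,k+1-r,\,-h(-x))$ changes the signs of $\alpha$ and $S$ and preserves $\beta$. Parts (b) and (c) therefore have mirror images, with upward drift, for $\alpha\le3$ and for $\limsup r/k<p$ respectively.
\end{remark}

\subsection{Asymptotic properties for arbitrary set sizes}

Recall $\beta_r$ from \eqref{beta}, and define
\[
D_p=(1-2p)\log\frac{1-p}p,\qquad\bar\beta=\frac{e^{kD_p}}{m\sqrt k}.
\]

\begin{theorem}\label{thm:grow}
Assume (B2) and (B4), and let $k=k_m$ be any sequence. Let $(\widehat\zeta,\beta)$ be either $(\widehat\zeta_{HD,RSS},\bar\beta)$ with $p\ne1/2$, or $(\widehat\zeta^*_{HD,r},\beta_r)$ with $r=r_m$ and $\liminf|r/k-p|>0$. Then:
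\begin{itemize}
\item[(i)] $\widehat\zeta\xrightarrow{P}\zeta_p$ if and only if $\beta\to0$;
\item[(ii)] $\widehat\zeta-\zeta_p=O_p(n^{-1/2})$ if and only if $\sqrt n\,\beta=O(1)$;
\item[(iii)] the limit law \eqref{clt} holds if and only if $\sqrt n\,\beta=o(\sigma_n)$.
\end{itemize}
For components, the three conditions are sufficient without any restriction on $r_m$.
\end{theorem}

\begin{proof}
Along a subsequence with constant $k$ we have $\beta=O(1/m)$, and all the assertions follow from Theorem~\ref{thm:fixed}. We may therefore assume $k\to\infty$. Proposition~\ref{prop}(a) and Lemma~\ref{lem:emp} give the last assertion.

By Remark~\ref{rem:unif} and the identity $A_\theta(-x)=-A_{1-\theta}(x)$, we may take $\liminf r/k>p$ for a component, and $p<1/2$ for the combined estimator. Put $X=\widehat\zeta-L_n$. We claim that, along any subsequence:
\begin{itemize}
\item[(1)] $X\le o_p(t_n)$;
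\item[(2)] if $\beta\to0$, then $|X|\le C\beta+o_p(t_n)$;
\item[(3)] if $\liminf\beta/t_n>0$, then $\Pr\{X\le-c\min(\beta,1)\}\ge1/2$ for some $c>0$ and all large $m$.
\end{itemize}
For a component, these are parts (b), (a) and (c) of Proposition~\ref{prop}.

For the combined estimator, put $X_r=\widehat\zeta^*_{HD,r}-L_n$, $\ell=\lfloor(k-1)p\rfloor+1$ and $r_1=k-\ell$. There are $\ell+1$ indices $r\ge r_1$, and $k-\ell+1$ indices $r\le r_1+1$. Hence
\begin{equation}\label{order}
\min_{r\le r_1+1}X_r\le X_{(\ell)}\le X\le X_{(\ell+1)}\le\max_{r\ge r_1}X_r .
\end{equation}
Since $r_1=k(1-p)+O(1)$, Stirling's formula gives $d_{r_1}\asymp d_{r_1+1}\asymp\sqrt k\,e^{-kD_p}$. Thus $\beta_{r_1}\asymp\beta_{r_1+1}\asymp\bar\beta$. Moreover $d_{r+1}/d_r=(k-r)p/\{r(1-p)\}$, so $\beta_r$ is nondecreasing for $r\ge kp$. As $1-p>p$, parts (b) and (c) apply to the maximum in \eqref{order} and give (1) and (3). For the lower bound in (2), apply the mirror image of (b) to $r\le kp$. Apply (a) to $kp<r\le r_1+1$, where $\beta_r\le C\bar\beta$. This proves the claim.

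Sufficiency in (i)--(iii) follows from (2) and Lemma~\ref{lem:emp}. If the condition in (i) fails, then $\beta$ is bounded away from zero along a subsequence. If the condition in (ii) fails, then $\sqrt n\min(\beta,1)\to\infty$ along a subsequence. Since $L_n-\zeta_p=O_p(n^{-1/2})$, statement (3) excludes the corresponding conclusion in each case.

Finally, suppose $\sqrt n\,\beta\ge c\sigma_n$ along a subsequence. Put $N_m=-\sqrt n\,\xi_n/\sigma_n$ and $T_m=\sqrt n\,fX/\sigma_n$, so that the left side of \eqref{clt} is $N_m+T_m$. By (1) and (3), $T_m\le o_p(1)$ and $\Pr(T_m\le-c)\ge1/2$. As $N_m$ is tight,
\[
\liminf\E\{\Phi(N_m)-\Phi(N_m+T_m)\}>0 .
\]
Since $N_m\law N(0,1)$, the sum $N_m+T_m$ cannot have the same limit.
\end{proof}

\begin{remark}
For the combined estimator, the three conditions are
\[
e^{kD_p}=o(m\sqrt k),\qquad e^{kD_p}=O(\sqrt m),\qquad e^{kD_p}=o(\sigma_n\sqrt m).
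\]
If $k\sim\lambda\log m$, the estimator satisfies \eqref{clt} for $\lambda<1/(2D_p)$. It loses the root-$n$ rate for $\lambda>1/(2D_p)$, and is inconsistent for $\lambda>1/D_p$.

The largest $\beta_r$ occurs at $r=1$ or $r=k$ and is of order $p_*^{-k}/n$. Hence the root-$n$ conclusion of \citet[Theorem~1]{jzm} holds for every sequence of HD components if and only if $p_*^{-2k}=O(n)$.
\end{remark}

The proof identifies the cause of the failure. High rank indices produce low estimates, so the $p$th quantile of the components behaves like the component with $r\approx k(1-p)$. The well-centred components are those with $r\approx kp$, and the reflected rule corrects the orientation.

\begin{theorem}\label{thm:ref}
Assume (B2) and (B4). For every $p\in(0,1)$ and every sequence $k=k_m$,
\[
\widehat\zeta_{HD,REF}=L_n+o_p(n^{-1/2}k^{-1/4})=Q_n(p)+o_p(n^{-1/2}k^{-1/4}),
\]
and $\widehat\zeta_{HD,REF}$ satisfies \eqref{clt}. Under perfect ranking its error is of exact order $n^{-1/2}k^{-1/4}$. For $p=1/2$ the same holds for $\widehat\zeta_{HD,RSS}$, since the two estimators coincide.
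\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fixed} we may assume $k\to\infty$. Let $X_r$ be as above, and now put $\ell=\lfloor(k-1)(1-p)\rfloor+1$. For large $k$, at least $k-(k+1)p+3\ge\ell+1$ indices have $\alpha_r\ge-3$. At least $(k+1)p+2\ge k-\ell+1$ indices have $\alpha_r\le3$. Therefore
\[
\min_{r:\,\alpha_r\le3}X_r\le X_{(\ell)}\le\widehat\zeta_{HD,REF}-L_n\le X_{(\ell+1)}\le\max_{r:\,\alpha_r\ge-3}X_r .
\]
By Proposition~\ref{prop}(b) and Remark~\ref{rem:unif}, the right side is at most $o_p(t_n)$ and the left side is at least $-o_p(t_n)$. The remaining statements follow from Lemma~\ref{lem:emp} and the comments after it.
\end{proof}

\section{A Numerical Illustration}\label{sec4}

The drift is already visible in small designs. Take $(m,k)=(10,5)$ and $p=0.9$. Then $e^{kD_p}=9^4=6561$, whereas $m\sqrt k\approx22$.

Component $r$ gives the sample maximum the weight $\IB_{b_r,a_r}(v_r)$, where $v_r=1-g_r(49/50)$. Here
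\[
(b_1,v_1)=(1.1\times10^{-4},\ 3.2\times10^{-9}),\qquad(b_2,v_2)=(5.06\times10^{-3},\ 7.872\times10^{-7}).
\]
By \eqref{small}, the two weights exceed $0.99$ and $0.94$. The rule $A_{0.9}$ interpolates between the two largest of the five components. Hence, for every data set,
\[
\widehat\zeta_{HD,RSS}\ge0.94\,Y^*_{(50)}+0.06\,Y^*_{(1)},
\]
although the empirical quantile is $Y^*_{(45)}$.

\section{Discussion}\label{sec5}

For a fixed set size, the LF and HD components and their combinations have the limit law of the pooled empirical quantile, and (B3) is exactly the tail condition required. For growing set sizes, the behaviour of the HD estimators is decided by an explicit drift that depends only on the design and on $p$. The reflected rule needs no extra computation and removes every restriction on $k$.

Theorems~\ref{thm:grow} and~\ref{thm:ref} cover the HD family only. The rounding and truncation of $j_r$ change the outer LF components, and we have not determined their thresholds. Nor do we claim that (B4) is necessary when $k$ grows. Two further questions remain: the regime in which $m$ is fixed and $k\to\infty$, and a second-order comparison of the mean squared errors of the two combination rules.

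\end{document}
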